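# VIGIL: Deterministic Linear-Time Byzantine SGD with Optimal Error in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed stochastic gradient descent (SGD), a server aggregates $n$ gradient estimates of dimension $d$, of which $s$ may be Byzantine. The rule Aksel does so deterministically, in time $O(nd)$, for every $n>2s$, and by averaging whole gradients. Its bound on the squared error, however, is at least $n$ times that of plain averaging. The published rules that close this gap take superlinear time or need random bits hidden from the adversary.

We present Vigil, a deterministic rule that always returns the average of at least $n/4$ received gradients and needs to know neither $s$ nor the noise level. It runs in worst-case time $O(nd)$, in real arithmetic with singular value decompositions charged at their standard cost. Suppose that the correct gradients are independent and unbiased with covariance at most $\sigma^2I$, and that $n-2s\ge C_0\log(2n)$ for an absolute constant $C_0$. We prove that the mean squared error of Vigil is
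$$O\left(\Big(\frac{n}{n-2s}\Big)^2\frac{d\sigma^2}{k}\right),\qquad k=\Omega\Big(\min\big\{n,(d/\log(2d))^{2/7}\big\}\Big),$$
which divides the bound of Aksel by $k$. If moreover $d\ge n^{7/2}\log_2(4n)$, this matches, up to a constant, a lower bound that we prove for all rules. At any fixed Byzantine fraction below one half, the angular error is then $O(\sigma\sqrt{d/n})$, the accuracy of averaging. In the same dimensions, for normal gradients and every $n>2s$, the squared error is $O(d\sigma^2/(n-2s))$ with probability at least $1-e^{-n}$.

**Keywords and phrases** Byzantine failures, Gradient aggregation, Robust mean estimation, Deterministic algorithms

## 1 Introduction

Large models are trained by many workers at once. Each worker estimates the gradient of the loss, and a server combines the estimates with a *gradient aggregation rule* (GAR). Averaging $n$ estimates divides the variance by $n$, which is the statistical reason for employing $n$ workers. Unfortunately, one Byzantine worker can move the average anywhere.

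Boussetta, El-Mhamdi, Guerraoui, Maurer and Rouault [1] proposed Aksel, which averages the half of the gradients closest to their coordinate-wise median. It is deterministic, has no parameter, takes time $O(nd)$ and tolerates any Byzantine minority. It is also a *full-gradient* rule: its output is an average of whole input vectors. Their main estimate [1, Lemma 10], which underlies their resilience and convergence theorems, bounds the mean squared error by
$$\Theta\Big(\big(\tfrac{n}{n-2s}\big)^2d\sigma^2\Big).\tag{1}$$
This is no better than the variance of a single worker. They ask whether the angular error can be brought down to $O(\sigma\sqrt{d/n})$, and suggest paying for it with either the breakdown point or the running time [1, Section 7]. We show that neither payment is needed when the noise has bounded covariance and $d\ge n^{7/2}\log_2(4n)$.

**Related work.** Krum [2], the coordinate-wise median and trimmed mean [3], and nearest neighbor mixing [4] have guarantees in terms of the total variance $d\sigma^2$; see [4, 5] for refined coefficients. At a constant Byzantine fraction these guarantees are of order $d\sigma^2$. That order is optimal if only the total variance is bounded [6], because all the noise could lie on one line. An improvement in order therefore requires a further assumption. We use the standard one, variance at most $\sigma^2$ in every direction.

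Under this assumption, spectral methods [7, 8] reach squared error $O(\sigma^2(1+d/n))$ with high probability [9], and filtering can attain breakdown point one half [10]. Their deterministic implementations are superlinear. Forming the Gram matrix directly already costs $n^2d$. Fast rectangular multiplication [11] lowers this to $n^{1+\epsilon}d$ when $d$ is a large enough power of $n$. The nearly linear algorithms [12, 13, 14, 15] rely on random vectors independent of the input, and recent accelerations of GARs use random projections [16]. Another shortcut is to filter small chunks of coordinates separately. Choudhary, Kolluri and Saxena [17] showed that it brings back an error proportional to $\sqrt d$. We know of no published deterministic rule that attains the accuracy of averaging, against a constant Byzantine fraction, in linear or nearly linear time.

Near the breakdown point, Peng and Neykov [18] determined the minimax risk for normal noise, without an efficient algorithm. It is $\Theta(d\sigma^2/(n-2s))$ when $d\ge n$. They leave heavier tails open.

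**Table 1.** Squared error for $\sigma=1$, bounded covariance and a fixed, sufficiently small Byzantine fraction. The spectral bounds hold with high probability, and $\tilde O$ hides logarithms.

| Rule | Time | Deterministic | Squared error |
|---|---|---|---|
| Averaging ($s=0$ only) | $O(nd)$ | yes | $d/n$ |
| Krum, nearest neighbor mixing | $O(n^2d)$ | yes | $O(d)$ |
| Median, trimmed mean, Aksel | $O(nd)$ | yes | $O(d)$ |
| Spectral filtering | superlinear | yes | $O(1+d/n)$ |
| Fast spectral methods | $\tilde O(nd)$ | no | $\tilde O(1+d/n)$ |
| **Vigil**, $d\ge n^{7/2}\log_2(4n)$ | $O(nd)$ | yes | $O(d/n)$ |
| **Vigil**, any $d$ | $O(nd)$ | yes | $O(d/n)+\tilde O(d^{5/7})$ |

Vigil borrows several ideas.

- Running a cheap check often and an expensive procedure rarely, with progress at each expensive call, is the principle of player elimination and dispute control [19, 20].
- Inner products between distinct samples are a standard tool of mean testing, including robust testing [21].
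- Medians of projections and the search for a separating direction come from [22, 23], and spectral down-weighting from the filters of [7, 13].
- The Gaussian rounding in Lemma 19 is in the spirit of [14], and the charges in Algorithm 4 follow the pricing method of [24].
- Dimensions are reduced with Frequent Directions [25].

Our contribution is to combine these so that a few spectral computations, each on a small set of coordinates, protect all the coordinates.

**Contributions.** Vigil is deterministic, parameter-free and full-gradient, and takes time $O(nd)$ on every input, in the cost model of Section 2.1. For independent unbiased gradients and $n>2s$, we prove the following.

- With bounded total variance only, its error bound is never worse than (1), up to a constant.
- With bounded covariance and $n-2s\ge C_0\log(2n)$, it improves (1) by a factor $\Omega(\min\{n,(d/\log(2d))^{2/7}\})$.
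- Under the same conditions and for $d\ge n^{7/2}\log_2(4n)$, it is minimax optimal up to an absolute constant, even among randomized rules with unlimited time.
- For normal noise in these dimensions, it attains the rate of [18] with high probability, for every $n>2s$.

The results are theoretical. The constants are large, and we report no experiments.

**Outline.** Sections 2 and 3 give the model and the tools. Section 4 describes Vigil, Section 5 states its guarantees, and Section 6 discusses what remains open. All proofs are in the appendix.

## 2 Model

### 2.1 Distributed SGD

At step $t$ the server broadcasts $w_t\in\mathbb R^d$, receives $V_1,\dots,V_n$, and sets $w_{t+1}=w_t-\gamma A$, where $A$ is the output of the GAR. We write $F$ for the loss and $g=\nabla F(w_t)$. Worker $i$ computes the estimate $g+z_i$.

Arithmetic operations, comparisons and square roots have unit cost. As in [25], a singular value decomposition (SVD) of an $a\times a'$ matrix is charged $O(aa'\min\{a,a'\})$.

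### 2.2 Adversary

The adversary knows the rule, $g$ and all the $z_i$. It then chooses $s$ workers and replaces their vectors arbitrarily. The remaining workers form the *correct* set $H$, so $V_i=g+z_i$ for $i\in H$. A Byzantine set fixed in advance, as in [1], is a special case. Throughout,
$$m=n-2s.$$

### 2.3 Assumptions

Assumptions 1 and 2 are always in force. The others are invoked explicitly. During SGD they are understood at every step, conditionally on the past.

▶ **Assumption 1** (Breakdown point). $n>2s$.

▶ **Assumption 2** (Unbiased estimates, bounded variance). *The $z_i$ are independent, $\mathbb Ez_i=0$ and $\mathbb E\|z_i\|^2\le d\sigma^2$, where $\sigma>0$.*

▶ **Assumption 3** (Bounded covariance). *$\mathbb E\langle v,z_i\rangle^2\le\sigma^2$ for every $i$ and every unit vector $v$.*

▶ **Assumption 4** (Normal distribution). *$z_i\sim\mathcal N(0,\sigma^2I)$ for every $i$.*

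Assumption 3 lies between the two noise assumptions of [1]. It allows heavy tails, dependent coordinates and different laws for different workers. The letters $C,C_0,C_1$ denote absolute constants, and $x_+=\max\{x,0\}$.

## 3 Preliminaries

### 3.1 Robustness of the median

The median $\operatorname{med}_i a_i$ of $n$ numbers is their $\lceil n/2\rceil$-th smallest. All medians below range over all $n$ workers. At least $n/2$ of the numbers lie weakly on each side of the median, so **at least $m/2$ correct ones lie weakly on each side**. Let $M$ be the coordinate-wise median of the $V_i$, and let $\rho=\operatorname{med}_i\|V_i-M\|$.

▶ **Lemma 5.** *For $x\in\mathbb R^d$, let $\beta=\big(\frac2m\sum_{i\in H}\|V_i-x\|^2\big)^{1/2}$. Then $\|M-x\|\le\beta$ and $\rho\le2\beta$.*

### 3.2 A tail bound and a sketch

▶ **Lemma 6** (from [26, Theorem 6.12]). *Let $X_1,\dots,X_N$ be independent, and let $Z=\sup_\phi\sum_i\phi(X_i)$ over a countable family of functions with values in $[0,1]$. Then $\mathbb P(Z\ge x)\le(e\,\mathbb EZ/x)^x$ for all $x>0$.*

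▶ **Lemma 7** (from [25, Theorem 1.1 and Section 3]). *Given at most $n$ vectors $y_i$ of dimension at most $b$, and an integer $1\le k\le n$, one can compute deterministically, in time $O(nbk)$, an orthonormal basis of a subspace $U$ with $\dim U\le2k$ such that*
$$\sum_i\langle x,y_i\rangle^2\le\frac1k\sum_i\|y_i\|^2\qquad\text{for all unit }x\perp U.$$

### 3.3 Measuring Byzantine resilience

▶ **Definition 8** ([2]). *Let the correct vectors be independent copies of a vector $G$ with mean $g$, and let $0\le\alpha<\pi/2$. A rule is $(\alpha,s)$-Byzantine resilient if the following hold for every fixed set of $s$ Byzantine workers, whatever they send:*

1. *$\langle\mathbb EA,g\rangle\ge(1-\sin\alpha)\|g\|^2$;*
2. *for $p=2,3,4$, the moment $\mathbb E\|A\|^p$ is bounded by a linear combination of products $\prod_l\mathbb E\|G\|^{p_l}$ with $\sum_lp_l=p$.*

Following [1], we call $\|\mathbb EA-g\|$ the *expected angular error* and $\|A-g\|$ the *real angular error*.

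## 4 The VIGIL Algorithm

### 4.1 Vigil

Let $q\ge1$ be the largest integer with $q^2\le n$ and $(\lceil\log_2q\rceil+1)q^7\le d$. Put
$$k=q^2,\qquad h=\lceil\log_2q\rceil,\qquad K=(h+1)q^3,\qquad b=\lceil d/K\rceil.$$
Since $h+1\le q$, we have
$$k\le n,\qquad K\le k^2\le b\le2d/K,\qquad k^3\le d.\tag{2}$$
The maximality of $q$ gives $k=\Omega(\min\{n,(d/\log(2d))^{2/7}\})$. If $d\ge n^{7/2}\log_2(4n)$, then $q=\lfloor\sqrt n\rfloor$ and $k\ge n/4$.

Partition the coordinates into $K$ nonempty *blocks* of size at most $b$. Group the blocks into $k$ *slices* of $K/k$ blocks each. We write $x^J$ for the restriction of $x$ to a set $J$ of coordinates. Form $\lfloor n/3\rfloor$ disjoint *triples* of workers, and let $E$ be the set of pairs contained in a triple, so that $|E|\le n$. All these choices are fixed in advance.

**Algorithm 1: Vigil.**

1. Compute $M$ and $\rho$. Let $A_0$ be the average of the $V_i$ with $\|V_i-M\|\le\rho$. If $\rho=0$, return $A_0$.
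2. Define the *levels* $r_j=2^j\rho/(q\sqrt K)$ for $0\le j\le h$.
3. Compute $P$ with Pivot, and then $A_1$ with Select.
4. If either procedure aborts, or if $\|A_1-M\|>2\rho$, return $A_0$. Otherwise return $A_1$.

**Algorithm 2: Pivot.** Start with *floor* $\ell=0$, weights $\omega_i=1$, and $E_j=E$ for all $j$. This state is carried from block to block. For each block $B$, write $x_i=V_i^B$ and $I_j=\{i:\|x_i-M^B\|\le2qr_j\}$, and repeat the following.

1. Let $u$ be the $\omega$-weighted average of $(x_i)_{i\in I_\ell}$. If their total weight is zero, let $u=M^B$.
2. (*Test.*) For $\ell\le j\le h$, let
$$O_j=\big\{\{i,i'\}\in E_j:\langle x_i-u,x_{i'}-u\rangle>(200r_j)^2\big\}.$$
If $|O_j|<n/30$ for all these $j$, set $P^B=u$ and go to the next block.
3. Otherwise take the smallest $j\ge\ell$ with $|O_j|\ge n/30$, and call Audit$(B,u,j)$.
4. (*Deletion.*) If it returns "none", remove $O_j$ from $E_j$.
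5. (*Update.*) If it returns a vector $v$, multiply $\omega_i$, for each $i\in I_\ell$, by
$$\Big(1-\frac{|\langle v,x_i\rangle-\operatorname{med}_{i'}\langle v,x_{i'}\rangle|}{10qr_\ell}\Big)_+.$$
After the $q$-th update at the current floor, increase $\ell$ by one and reset all weights to 1. Abort if $\ell>h$.

**Algorithm 3: Audit$(B,u,j)$.** Let $y_i=x_i-u$. Apply Lemma 7 to $(y_i)_{i\in I_j}$ to obtain $U$, and set $a_i=1$ for $i\in I_j$. If $U\ne\{0\}$, repeat the following $k$ times.

1. Find a unit vector $v\in U$ maximizing $\sum_{i\in I_j}a_i\langle v,y_i\rangle^2$.
2. If $|\operatorname{med}_i\langle v,y_i\rangle|>40r_j$, return $v$.
3. Multiply each $a_i$ by $1-\langle v,y_i\rangle^2/(60qr_j)^2$.

If no vector was returned, return "none".

**Algorithm 4: Select.** Let $y_i=V_i-P$, $S=\{1,\dots,n\}$, and set the *charges* $c_i$ to 0. Maintain $Y=\sum_{i\in S}y_i$ and, for each slice $D$, the sum $N_D=\sum_{i\in S}\|y_i^D\|^2$. For $j=h,h-1,\dots,0$, run the following *stage* with $R=210\cdot2^j\rho$.

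1. Remove from $S$ every $i$ with $\|y_i\|>R$.
2. While $\|Y\|>120nR/q$, perform a *round*. Choose $D$ maximizing $\|Y^D\|^2-7200\frac nkN_D$. For all $i\in S$, add $\min\{1,\xi_i\}$ to $c_i$, where
$$\xi_i=\frac{2n}{k}\cdot\frac{\langle Y^D,y_i^D\rangle_+}{\|Y^D\|^2}.$$
Then remove from $S$ every $i$ with $c_i\ge1$.
3. If $|S|\ge n/4$, record the average of $(V_i)_{i\in S}$.

Return the recorded average closest to $P$. Abort if there is none.

### 4.2 Rationale

The vector $A_0$ is the output of Aksel, and serves as a fallback. To improve on it we seek a pivot $P$ whose squared error on each block is about $b\sigma^2/k$.

Checking a candidate $u$ is much cheaper than finding one. For two correct workers, $\langle x_i-u,x_{i'}-u\rangle$ estimates $\|u-g^B\|^2$. Its noise term $\langle z_i^B,z_{i'}^B\rangle$ has size only $\sigma^2\sqrt b\le b\sigma^2/k$. A linear number of pairs is thus enough to detect a poor candidate.

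Byzantine workers can also raise false alarms. An audit settles an alarm at $k$ times the cost of a test, and it makes progress either way. A false alarm discredits $n/30$ pairs. A true alarm yields a direction along which weight $n/q$ is removed, little of it from correct workers. The floor searches for the unknown noise level at which this reasoning becomes valid. Altogether there are only $O(K/k)$ audits.

The pivot uses different weights on different blocks. Select turns it into an average of whole gradients, inspecting one slice per round.

### 4.3 Complexity

▶ **Theorem 9.** *On every input, Vigil stops in time $O(nd)$ in the cost model of Section 2.1. Its output $A$ is the unweighted average of at least $n/4$ input vectors, and $\|A-M\|\le2\rho$.*

## 5 Theoretical Guarantees of Vigil

### 5.1 Bounded variance

Our main result is part (b) below.

▶ **Theorem 10.** *Let Assumptions 1 and 2 hold.*

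*(a) We have $\mathbb E\|A-g\|^2\le50\,\frac nm\,d\sigma^2$.*

*(b) If Assumption 3 holds and $m\ge C_0\log(2n)$, then*
$$\mathbb E\|A-g\|^2\le\Delta:=C\Big(\frac nm\Big)^2\frac{d\sigma^2}{k}.$$
*If moreover $d\ge n^{7/2}\log_2(4n)$, then $\Delta\le4C\,nd\sigma^2/m^2$.*

If $s/n$ is at most a fixed constant below $1/2$, the condition on $m$ fails only for bounded $n$, where (a) suffices. Under Assumption 3 the error is then $O(d\sigma^2/k)$ for all $n$ and $d$.

The last bound of Theorem 10 is optimal, including its dependence on $m$.

▶ **Proposition 11.** *Let $n>2s$ and $d\ge1$. Consider any rule, possibly randomized and informed of $s$ and $\sigma$. The supremum of its mean squared error over all $g$, all adversaries and all noise laws satisfying Assumptions 2 and 3 is at least $nd\sigma^2/(256m^2)$.*

In the range $m<C_0\log(2n)$ left out by (b), part (a) is therefore within a factor $O(\log n)$ of optimal. When few faults are expected, the classical device of bucketing [27] weakens the requirement on the dimension.

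▶ **Corollary 12.** *Let Assumptions 1 to 3 hold, and let an integer $f$ with $\max\{s,1\}\le f\le n/4$ be known. Apply Vigil to the averages of $4f$ fixed disjoint groups of $\lfloor n/(4f)\rfloor$ workers. This takes time $O(nd)$, and the mean squared error is*
$$O\Big(\frac{d\sigma^2}{n}+\frac fn\,\sigma^2d^{5/7}\log^{2/7}(2d)\Big).$$

### 5.2 Byzantine resilience

▶ **Theorem 13.** *Under the hypotheses of Theorem 10(b), $\|\mathbb EA-g\|\le\sqrt\Delta$. If the $z_i$ are also identically distributed and $\sqrt\Delta<\|g\|$, then Vigil is $(\alpha,s)$-Byzantine resilient with $\sin\alpha=\sqrt\Delta/\|g\|$.*

Compared with [1, Theorem 13], both $\sin\alpha$ and the threshold on $\|g\|$ are smaller by a factor of order $\sqrt k$.

### 5.3 Convergence for non convex losses

▶ **Theorem 14.** *Let $\nabla F$ be $L$-Lipschitz, let $F_*=\inf F>-\infty$, and take $\gamma=1/L$. Under the hypotheses of Theorem 10(b),*
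$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w_t)\|^2\le\frac{2L(F(w_0)-F_*)}{T}+\Delta.$$

### 5.4 Convergence for strongly convex losses

▶ **Theorem 15.** *If, in the setting of Theorem 14, $F$ is also $\mu$-strongly convex, then*
$$\mathbb EF(w_T)-F_*\le\Big(1-\frac\mu L\Big)^T(F(w_0)-F_*)+\frac{\Delta}{2\mu}.$$

### 5.5 Probabilistic bound on the real angular error

For normal noise no lower bound on $m$ is needed beyond $m\ge1$, and the dependence on $m$ improves.

▶ **Theorem 16.** *Under Assumptions 1, 2 and 4, with probability at least $1-e^{-n}$,*
$$\|A-g\|^2\le C\,\frac nm\cdot\frac{d\sigma^2}{k}.$$
*If $d\ge n^{7/2}\log_2(4n)$, the right side is at most $4Cd\sigma^2/(n-2s)$.*

The corresponding bound in [1, Lemma 17] is $O(d\sigma^2\log^2n)$. In the dimensions above, ours is $O(d\sigma^2)$ even at $n=2s+1$.

## 6 Concluding Remarks

**Summary.** Under bounded covariance, with $d\ge n^{7/2}\log_2(4n)$ and $n-2s\ge C_0\log(2n)$, a deterministic linear-time rule that averages whole gradients is as accurate, up to a constant, as any rule. In lower dimension it still gains a polynomial factor over the bound of Aksel.

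**Discussion.** We do not prove optimality in lower dimension, where randomized nearly linear methods can be more accurate than our bound. The exponent $7/2$ has three sources: a test needs $k^2$ coordinates, an audit costs $k$ tests, and there are about $\sqrt k$ audits per level. It is open whether a deterministic linear-time rule can be optimal for all $d$. Keeping the weights and the pairs from one SGD step to the next might lower the exponent. Practical use would also require much smaller constants.

## A Preliminary Lemmas and Running Time

**Proof of Lemma 5.** In each coordinate, at least $m/2$ correct values are at least as far from $x$ as the median is. Summing squares over the coordinates gives $\|M-x\|\le\beta$. At least $m/2$ correct vectors satisfy $\|V_i-M\|\ge\rho$, hence $\|V_i-x\|\ge\rho-\beta$. So $\rho-\beta\le\beta$. ◀

**Proof of Lemma 6.** Let $Z_i$ be the supremum with the $i$-th term omitted. Then $0\le Z-Z_i\le1$ and $\sum_iZ_i\ge(N-1)Z$, that is, $\sum_i(Z-Z_i)\le Z$. For such *self-bounding* variables, the cited theorem gives $\log\mathbb Ee^{\lambda Z}\le(e^\lambda-1)\mathbb EZ$. If $x>\mathbb EZ>0$, apply Markov's inequality with $e^\lambda=x/\mathbb EZ$. The other cases are trivial. ◀

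**Proof of Lemma 7.** Let $X$ have rows $y_i$. In time $O(nbk)$, Frequent Directions returns a matrix $X'$ with at most $2k$ rows such that $0\le\|Xx\|^2-\|X'x\|^2\le\|X\|_F^2/k$ for all unit $x$. Take for $U$ the row space of $X'$. An orthonormal basis costs $O(bk^2)$. ◀

**Proof of Theorem 9.** The claims about the output hold by construction. Medians take deterministic linear time [28], so step 1 of Algorithm 1 costs $O(nd)$.

*Pivot.* Each $E_j$ undergoes at most 30 deletions, and each floor sees at most $q$ updates. There are thus at most $(h+1)(q+30)\le31K/k$ audits and at most $32K$ tests. A test, including the computation of $u$, costs $O(nb+n(h+1))=O(nb)$, and so does an update.

In an audit, computing $U$ and projecting all $n$ vectors on it costs $O(nbk)$. Each of the $k$ iterations then works in dimension at most $2k$ and costs $O(nk^2)$. Since $k^2\le b$, the audit costs $O(nbk)$. The total is $O(Knb)=O(nd)$.

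*Select.* In a round, $\sum_DN_D\le nR^2$ and $\sum_D\|Y^D\|^2>14400n^2R^2/k$. Averaging over the $k$ slices shows that the chosen one satisfies
$$\|Y^D\|^2>7200\Big(\frac nkN_D+\Big(\frac{nR}{k}\Big)^2\Big).\tag{3}$$
We have $\sum_{i\in S}\xi_i\ge2n/k$, and (3) gives $\frac14\sum_{i\in S}\xi_i^2\le(n/k)^2N_D/\|Y^D\|^2\le n/k$. Since $\min\{1,\xi\}\ge\xi-\xi^2/4$, the round adds total charge at least $n/k$. Every charge stays below 2, so **there are at most $2k$ rounds over all stages**.

A round costs $O(d+nd/k)$ apart from removals. Each worker is removed at most once, at cost $O(d)$. With the norms $\|y_i\|$ computed once, each of the $h+1\le\min\{n,d\}$ stages costs a further $O(n+d)$. The total is $O(nd)$. ◀

## B Deterministic Analysis

In this section the $z_i$ are fixed, $n\ge40$, and $\eta=1/2000$.

▶ **Definition 17.** *A radius $r>0$ is* regular *if the following hold for every block $B$, unit vector $v\in\mathbb R^B$, slice $D$ and set $T$ of workers. Unrestricted sums range over all $n$ workers.*

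- **(R1)** $\#\{i:|\langle v,z_i^B\rangle|>r\}\le\eta m$.
- **(R2)** $\sum_i\min\{|\langle v,z_i^B\rangle|/(3qr),1\}\le\eta n/(3q)$.
- **(R3)** $\sum_i\min\{\|z_i^B\|^2/(qr)^2,1\}\le\eta m$.
- **(R4)** The number of triples containing a pair with $|\langle z_i^B,z_{i'}^B\rangle|>r^2$ is at most $\eta n$.
- **(R5)** $\sum_i\|z_i\|^2\le nkKr^2$.
- **(R6)** $\|\sum_{i\in T}z_i^D\|^2\le\sum_{i\in T}\|z_i^D\|^2+n^2Kr^2/k$.

These conditions do not involve the adversary. They hold for large $r$ and are preserved when $r$ increases. Let $r_*$ be the infimum of the regular radii.

In Lemmas 18 to 21 we suppose that **some level $r=r_j$ is regular**, and we fix that $j$. In Lemmas 18 to 20 we write $z_i$ for $z_i^B$, where $B$ is the current block.

▶ **Lemma 18.** *Let $G=\{i\in H:\|z_i\|\le qr\}$. For every block $B$ and unit $v\in\mathbb R^B$:*

1. *$|\operatorname{med}_i\langle v,x_i\rangle-\langle v,g^B\rangle|\le r$;*
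2. *$\|M^B-g^B\|\le qr$, $\ G\subseteq I_j$ and $|G|\ge(\frac12-\eta)n$;*
3. *$\sum_{i\in H\cap I_j}|\langle v,z_i\rangle|\le\eta nr$.*

**Proof.** If item 1 failed, at least $m/2$ correct workers would have $|\langle v,z_i\rangle|>r$, contradicting (R1).

By (R3), $|H\setminus G|\le\eta m$ and $\sum_{i\in G}\|z_i\|^2\le\eta mq^2r^2$. In each coordinate, at least $(\frac12-\eta)m$ members of $G$ are at least as far from $g$ as the median is. Hence $(\frac12-\eta)m\|M^B-g^B\|^2\le\eta mq^2r^2$, and item 2 follows.

A correct $i\in I_j$ then has $\|z_i\|\le3qr$, so its term in (R2) is not truncated. This gives item 3. ◀

▶ **Lemma 19** (Audit). *If $\|u-M^B\|\le2qr$ and Audit$(B,u,j)$ returns "none", then $\|u-g^B\|\le180r$.*

**Proof.** Write $\delta=g^B-u=\delta_U+\delta_\perp$ with $\delta_U\in U$ and $\delta_\perp\perp U$. Correct workers have $y_i=\delta+z_i$. Every $i\in I_j$ has $\|y_i\|\le4qr$, so the weights $a_i$ stay in $[0,1]$.

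If $\delta_\perp\ne0$, let $x=\delta_\perp/\|\delta_\perp\|$. By (R1), at least $n/4$ members of $G$ have $\langle x,y_i\rangle\ge\|\delta_\perp\|-r$. Lemma 7 gives $\frac n4(\|\delta_\perp\|-r)_+^2\le16nr^2$. Thus $\|\delta_\perp\|\le9r$, and we may assume $\delta_U\ne0$.

Let $v_1,\dots,v_k$ be the directions examined. None was returned, so $|\langle v_\tau,\delta\rangle|\le41r$ for all $\tau$, by Lemma 18(1). Put
$$\theta_i=\Big(\frac1k\sum_\tau\langle v_\tau,z_i\rangle^2\Big)^{1/2}.$$
For the analysis only, let $\zeta$ be a centered normal vector with covariance $\frac1k\sum_\tau v_\tau v_\tau^\top$. Then $\mathbb E\|\zeta\|\le1$ and $\mathbb E|\langle\zeta,z_i\rangle|=\sqrt{2/\pi}\,\theta_i$. Lemma 18(3) gives $\sum_{i\in G}|\langle\zeta,z_i\rangle|\le\eta nr\|\zeta\|$. Taking expectations, $\sum_{i\in G}\theta_i\le2\eta nr$.

So all but $2\eta n$ members of $G$ have $\theta_i\le r$. Each of them satisfies
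$$\sum_\tau\frac{\langle v_\tau,y_i\rangle^2}{(60qr)^2}\le\frac{k(42r)^2}{(60qr)^2}<\frac12,$$
and therefore keeps $a_i\ge1/2$ throughout.

Now let $x=\delta_U/\|\delta_U\|$. By (R1), at least $(\frac12-4\eta)n\ge n/4$ of these workers have $\langle x,y_i\rangle\ge\|\delta_U\|-r$. Since $v_\tau$ is a maximizer over $U$, each iteration removes total weight at least
$$\frac n8\cdot\frac{(\|\delta_U\|-r)_+^2}{(60qr)^2}.$$
The $k=q^2$ iterations remove at most $n$ in all. Hence $\|\delta_U\|\le(1+60\sqrt8)r\le171r$. ◀

▶ **Lemma 20** (Pivot). *The floor never exceeds $j$. In particular Pivot does not abort, and $\|P^B-g^B\|\le202r$ for every block.*

**Proof.** *The floor.* Suppose that $q$ updates are made at floor $j$. All weights equal 1 before the first. Consider one of them, with direction $v$, and let $e_i=|\langle v,x_i\rangle-\operatorname{med}_{i'}\langle v,x_{i'}\rangle|$. By Lemma 18, $e_i\le2qr+qr+r\le4qr$ on $I_j$. So each $i\in I_j$ loses exactly $\omega_ie_i/(10qr)$.

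Correct workers have $e_i\le|\langle v,z_i\rangle|+r$. By Lemma 18(3), together they lose at most $2nr/(10qr)=n/(5q)$ per update, and at most $n/5$ overall. Before each update, the set $G$ of the current block thus has weight at least $(\frac12-\eta-\frac15)n\ge n/4$, and so does $I_j$.

The direction $v$ came from an audit at a level at least $j$, so $|\langle v,u\rangle-\operatorname{med}_i\langle v,x_i\rangle|>40r$. Since $u$ is the weighted average over $I_j$, the weighted average of the $e_i$ over $I_j$ exceeds $40r$. The update therefore removes more than $\frac n4\cdot\frac{40r}{10qr}=n/q$. The $q$ updates would remove more than $n$, which is impossible.

*The test.* Fewer than $n/4$ triples contain two or more Byzantine workers. Hence at least $\frac{n-2}{3}-\frac n4\ge\frac n{15}$ triples contain a pair of correct workers. Fix one such pair in each, and call this family $E^*$. Its pairs are disjoint.

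For any block and candidate $u$, let $\delta=g^B-u$. A pair of $E^*$ satisfies
$$\langle x_i-u,x_{i'}-u\rangle=\|\delta\|^2+\langle\delta,z_i+z_{i'}\rangle+\langle z_i,z_{i'}\rangle.$$
By (R1) in the direction of $\delta$, and by (R4), all but $2\eta n$ pairs of $E^*$ satisfy
$$(\|\delta\|-r)^2-2r^2\le\langle x_i-u,x_{i'}-u\rangle\le(\|\delta\|+r)^2.\tag{4}$$

Consider a deletion from $E_j$. As $\ell\le j$, we have $\|u-M^B\|\le2qr$, so Lemma 19 gives $\|\delta\|\le180r$. By (4), at most $2\eta n$ pairs of $E^*$ are deleted. There are at most 30 deletions, so $E_j$ always retains all but $60\eta n$ pairs of $E^*$.

If a candidate has $\|\delta\|>202r$, then (4) gives $|O_j|\ge n/15-62\eta n>n/30$. Level $j$ takes part in every test, so this candidate is not accepted. ◀

▶ **Lemma 21** (Select). *Select does not abort, and $\|A_1-g\|\le C_1\sqrt K\,r$.*

**Proof.** Put $\varepsilon=\sqrt Kr=2^j\rho/q$. During stages $h,\dots,j$ we have $R\ge210q\varepsilon$. Lemma 20 gives $\|P-g\|\le202\varepsilon$, and $\|P^D-g^D\|\le202\varepsilon/q\le R/k$ for every slice. We count the correct workers removed during these stages.

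A correct worker removed for its norm has $\|z_i\|>8q\varepsilon$. By (R5), there are at most $n/64$ of these.

Consider a round with slice $D$. Let $T$ be the set of $i\in H\cap S$ with $\xi_i>0$. For them $y_i=z_i+g-P$. Applying the triangle inequality, then (R6), then the triangle inequality again,
$$\Big\|\sum_{i\in T}y_i^D\Big\|\le\Big(\sum_{i\in T}\|z_i^D\|^2\Big)^{1/2}+\frac{n\varepsilon}{q}+\frac{nR}{k}\le\sqrt{N_D}+\frac{3nR}{k}.$$
By (3) and $k\le n$, both $\sqrt{N_D}$ and $nR/k$ are at most $\|Y^D\|/80$. The right side is thus at most $\|Y^D\|/20$, and $\sum_{i\in T}\xi_i\le n/(10k)$. Over at most $2k$ rounds, correct workers receive total charge at most $n/5$. So at most $n/5$ of them are removed for their charge.

At the end of stage $j$ we therefore have $|S|\ge\frac n2-\frac n{64}-\frac n5\ge\frac n4$ and $\|Y\|\le120\cdot210\,n\varepsilon$. The average recorded then is within $100800\,\varepsilon$ of $P$. Hence so is $A_1$, and $C_1=101002$ suffices. ◀

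We now drop the supposition that a level is regular. Let $Q=(\|M-g\|-\rho)_+$.

▶ **Lemma 22.** *For every behavior of the adversary, $\|A-g\|\le C(\sqrt K\,r_*+\rho/q+Q)$.*

**Proof.** By Theorem 9, we always have $\|A-g\|\le3\rho+Q$. This settles the case $\rho=0$. Fix $r>r_*$. If $r>r_h$, then $\rho\le\sqrt Kr$, and the same inequality suffices.

Otherwise let $j$ be the first level with $r_j\ge r$. It is regular, and $\varepsilon=\sqrt Kr_j\le2\sqrt Kr+\rho/q$. By Lemmas 20 and 21, neither procedure aborts and $\|A_1-g\|\le C_1\varepsilon$. If $A=A_1$, this is the required bound. If $A_1$ is rejected, then
$$2\rho<\|A_1-M\|\le C_1\varepsilon+\rho+Q,$$
so $\|A-g\|\le3\rho+Q\le3C_1\varepsilon+4Q$. Finally let $r$ decrease to $r_*$. ◀

We record bounds on the last two terms. At least $m/2$ correct vectors lie within $\rho$ of $M$. If $Q>0$, each of them has $\langle v,z_i\rangle\ge Q$ for $v=(M-g)/\|M-g\|$. Together with Lemma 5, this gives
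$$\rho^2\le\frac8m\sum_i\|z_i\|^2,\qquad Q^p\le\frac2m\sup_{\|v\|=1}\sum_i|\langle v,z_i\rangle|^p\quad(p=1,2).\tag{5}$$

## C Probabilistic Analysis

**Proof of Theorem 10.** Theorem 9 and Lemma 5 give, for every $x$,
$$\|A-x\|^2\le\frac{50}{m}\sum_{i\in H}\|V_i-x\|^2.\tag{6}$$
Taking $x=g$ proves (a).

For (b), put $x_0=\eta\min\{m,\sqrt n/3\}$. Since $m\le n$, we can choose $C_0$ so that $m\ge C_0\log(2n)$ implies $n\ge40$ and $x_0\ge4+\log_2(4n^2)$. By Lemma 22, it suffices to bound $\mathbb E\rho^2/k$, $\mathbb EQ^2$ and $K\,\mathbb Er_*^2$ by $O((n/m)^2d\sigma^2/k)$.

*Step 1: $\rho$ and $Q$.* For a set $J$ of coordinates, let
$$W_J=\sum_{i\ne i'}|\langle z_i^J,z_{i'}^J\rangle|,\qquad\Gamma_J=\sup_{\|v\|=1}\sum_i|\langle v,z_i^J\rangle|=\max_{\pm}\Big\|\sum_i\pm z_i^J\Big\|.$$
Expanding the square gives $\Gamma_J^2\le\sum_i\|z_i^J\|^2+W_J$. Independence and Assumption 3 give
$$\mathbb E\langle z_i^J,z_{i'}^J\rangle^2\le|J|\sigma^4\qquad(i\ne i').\tag{7}$$
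Hence, whenever $|J|\le a$ and $a\ge k^2$,
$$\mathbb E\Gamma_J^2\le\sigma^2(na+n^2\sqrt a)\le2n^2\sigma^2a/k.\tag{8}$$
By (5), and (8) with $a=d$, both $\mathbb E\rho^2/k$ and $\mathbb EQ^2$ are at most $8(n/m)^2d\sigma^2/k$.

*Step 2: conditions (R1) to (R4).* Let $\bar r=\frac nm\sigma\sqrt{b/k}$, and let $r=\lambda\bar r$ with $\lambda\ge1$. Fix a block $B$. By (8), $\mathbb E\Gamma_B\le\sqrt2\,m\bar r$.

Each of the four conditions has the form $Z\le x$, with $x\ge x_0$ and $Z$ as in Lemma 6. In (R1) and (R2), the supremum over $v$ can be restricted to a countable dense set. In (R4), the independent variables are the triples. The four expectations are at most, respectively,
$$\frac{\mathbb E\Gamma_B}{r}\le\frac{\sqrt2m}{\lambda},\qquad\frac{\mathbb E\Gamma_B}{3qr}\le\frac{\sqrt2m}{3q\lambda},\qquad\frac{nb\sigma^2}{kr^2}\le\frac m\lambda,\qquad\frac{nb\sigma^4}{r^4}\le\frac n\lambda.$$
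The last uses (7) and $b\ge k^2$. In every case $\mathbb EZ\le2x/(\eta\lambda)$.

Take $\lambda=4ey/\eta$ with $y\ge1$. By Lemma 6 and $K\le n^2$, the probability that some condition fails on some block is at most $4K(2y)^{-x_0}\le y^{-4}$. Let $r'$ be the infimum of the radii satisfying (R1) to (R4). Integrating the tail gives $\mathbb Er'^2\le2(4e/\eta)^2\bar r^2$. By (2), $K\bar r^2\le2(n/m)^2d\sigma^2/k$.

*Step 3: conditions (R5) and (R6).* Both hold as soon as
$$Kr^2\ge\Xi:=\frac1{nk}\sum_i\|z_i\|^2+\frac k{n^2}\max_DW_D.$$
A slice has at most $a=2d/k$ coordinates, so (7) gives $\mathbb EW_D\le n^2\sigma^2\sqrt a$. The variable $W_D/2$ is a sum over at most $n^2/2$ unordered pairs. Each pair meets fewer than $2n$ pairs, and disjoint pairs give independent terms. By (7), $\operatorname{Var}W_D\le4n^3a\sigma^4$. As there are $k\le n$ slices,
$$\mathbb E\max_DW_D\le n^2\sigma^2\sqrt a+\Big(\sum_D\operatorname{Var}W_D\Big)^{1/2}\le3n^2\sigma^2\sqrt a.$$
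Using $d\ge k^3$, we get $\mathbb E\,\Xi\le d\sigma^2/k+3\sigma^2\sqrt{2dk}\le6d\sigma^2/k$.

Since $Kr_*^2\le Kr'^2+\Xi$, this proves the bound $\Delta$. The last claim follows from $k\ge n/4$. ◀

**Proof of Theorem 16.** Let $Z_J$ be the matrix with rows $z_i^J$. By [29, Theorem II.13], its operator norm exceeds $\sigma(\sqrt n+\sqrt{|J|}+y)$ with probability at most $e^{-y^2/2}$. Take $y=4\sqrt n$, and let $J$ range over the blocks, the slices and the set of all coordinates. These are at most $3n^2$ sets. With probability at least $1-e^{-n}/2$, all of them satisfy
$$\|Z_J\|_{\rm op}^2\le26\sigma^2(n+|J|),\qquad\|Z_J\|_F^2\le\min\{n,|J|\}\,\|Z_J\|_{\rm op}^2\le52\sigma^2n|J|.\tag{9}$$
If $n<40$, then $k<40$, and (6) and (9) prove the theorem. So let $n\ge40$, and put $r^2=\lambda^2\frac nm\sigma^2b/k$ for a large absolute constant $\lambda$.

Since $n+b\le2nb/k$, (9) gives $\|Z_B\|_{\rm op}^2\le52mr^2/\lambda^2$ and $\|Z_B\|_F^2\le52mkr^2/\lambda^2$. The first bound implies (R1), and (R2) by Cauchy–Schwarz. The second implies (R3).

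Since $Kr^2\ge\lambda^2d\sigma^2/k$, (9) implies (R5). It also implies (R6), because
$$\Big\|\sum_{i\in T}z_i^D\Big\|^2\le26n\sigma^2\Big(n+\frac{2d}k\Big)\le\frac{78n^2d\sigma^2}{k^2}.$$

By (7), the count in (R4) has mean at most $n/\lambda^4$. By Lemma 6, (R4) fails on some block with probability at most $n^2(e/(\eta\lambda^4))^{\eta n}$. For $\lambda$ large, this is at most $e^{-n}/2$.

So with probability at least $1-e^{-n}$, (9) holds and $r$ is regular. Then $Kr_*^2\le2\lambda^2\frac nm d\sigma^2/k$. By (5), (9) and $n+d\le2nd/k$, both $\rho^2/k$ and $Q^2$ are $O(\frac nm d\sigma^2/k)$. Lemma 22 concludes. ◀

## D The Lower Bound

**Proof of Proposition 11.** We use posterior symmetrization, as Peng and Neykov do for normal noise [18, Lemma 2.1], and apply it to a noise law that is usually zero. Draw $g\sim\mathcal N(0,\theta^2I)$. We will let $\theta\to\infty$.

If $2m\ge n-s$, then $m\ge n/4$. With normal noise and no tampering, the Bayes risk tends to $d\sigma^2/n\ge nd\sigma^2/(16m^2)$.

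Otherwise let $p=2m/(n-s)<1$. Let each $z_i$ be $\mathcal N(0,\sigma^2I/p)$ with probability $p$, and zero otherwise. Assumptions 2 and 3 hold. The adversary chooses $H$ uniformly at random. Let $J=\{i\in H:z_i\ne0\}$ and $T=H\setminus J$, so that the workers of $T$ send exactly $g$. The binomial variable $|J|$ has integer mean $2m$, which is therefore its median. With Markov's inequality, this shows that $2m\le|J|\le8m$ has probability at least $1/4$.

On this event $|T|\le n-s-m=s$. The adversary draws a fresh sample $g'$ from the posterior law of $g$ given $(V_i)_{i\in J}$. It picks a uniform set $T'$ of $|T|$ Byzantine workers, who send $g'$. The other Byzantine workers send 0.

Given $J$ and $(V_i)_{i\in J}$, the pairs $(T,g)$ and $(T',g')$ are exchangeable, and swapping them leaves the input unchanged. Any output $A$ therefore satisfies
$$\mathbb E\big[\|A-g\|^2\mid J\big]=\tfrac12\mathbb E\big[\|A-g\|^2+\|A-g'\|^2\mid J\big]\ge\tfrac14\mathbb E\big[\|g-g'\|^2\mid J\big]=\frac{d/2}{\theta^{-2}+p|J|/\sigma^2}.$$
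Here $p|J|\le32m^2/n$, so the limit as $\theta\to\infty$ is at least $nd\sigma^2/(64m^2)$. Multiplying by the probability $1/4$ gives the claim. ◀

## E Consequences of the Variance Bound

**Proof of Corollary 12.** Before corruption, the $4f$ group averages are independent and unbiased, with covariance at most $(8f\sigma^2/n)I$. At most $f$ of them are corrupted. Apply Theorem 10 with $4f$ workers, $f$ faults and margin $2f$. If $2f\ge C_0\log(8f)$, part (b) gives error $O(\frac fn d\sigma^2/k')$, where $k'=\Omega(\min\{f,(d/\log(2d))^{2/7}\})$. Otherwise $f=O(1)$, and part (a) gives $O(d\sigma^2/n)$. ◀

**Proof of Theorem 13.** Jensen's inequality gives $\|\mathbb EA-g\|\le\sqrt\Delta$. Hence $\langle\mathbb EA,g\rangle\ge\|g\|^2-\sqrt\Delta\|g\|$, which is the first condition. Inequality (6) with $x=0$ gives $\|A\|\le8\sum_{i\in H}\|V_i\|$. For fixed $H$, expanding the $p$-th power and using independence gives the second condition. ◀

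**Proof of Theorems 14 and 15.** Smoothness and $\gamma=1/L$ give
$$F(w_{t+1})\le F(w_t)-\frac{\langle g,A\rangle}{L}+\frac{\|A\|^2}{2L}=F(w_t)-\frac{\|g\|^2}{2L}+\frac{\|A-g\|^2}{2L}.$$
By Theorem 10(b), the last term has expectation at most $\Delta/(2L)$. Summing over $t$ proves Theorem 14. Under strong convexity, $\|g\|^2\ge2\mu(F(w_t)-F_*)$, so
$$\mathbb EF(w_{t+1})-F_*\le\Big(1-\frac\mu L\Big)\big(\mathbb EF(w_t)-F_*\big)+\frac\Delta{2L}.$$
Iterating proves Theorem 15. ◀
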